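# Normalize Fair LTL Formulas by One Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the fair normal form theorem of Li, Song, Feng and Zhang: every fair (prefix-independent) LTL formula is equivalent to a disjunction of conjunctions of formulas $\mathsf{FG}\psi$ and $\mathsf{GF}\psi$ with $\psi$ co-safe. We write the normal form down directly, by substituting truth constants for the $\mathsf F$- and $\mathsf G$-subformulas, and verify it by one structural induction. For fair formulas with only $\mathsf F$ and $\mathsf G$ modalities, every $\psi$ is propositional, which gives their other normal form theorem. The idea of guessing which subformulas are eventually true is taken from Křetínský and Esparza. We show that for these theorems it needs no automata, rewrite rules or auxiliary lemmas.

## I. Introduction

Properties written in *Linear Temporal Logic* (LTL) are usually verified by translating them into Büchi automata. Fairness assumptions such as $\bigwedge_i(\mathsf{GF}a_i\to\mathsf{GF}b_i)$ can make these automata very large. Li, Song, Feng and Zhang [6] avoid the translation, wholly or in part, by first bringing the assumption into a *fair normal form*.

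Their main theorem [6, Theorem 4] provides this form for all fair LTL formulas. A sharper form holds when only $\mathsf F$ and $\mathsf G$ occur [6, Theorem 1]. The proof works with equivalence on periodic words. It moves $\mathsf F$ and $\mathsf G$ out of the scope of other operators by some twenty laws, interleaved with conversions to conjunctive and disjunctive normal form.

In this paper we prove both theorems at once, without moving any operator across another. The argument has three steps:

- We discard a prefix of the word, after which every $\mathsf F$- or $\mathsf G$-subformula has a constant truth value.
- We then guess the true ones and substitute constants accordingly. Each guess gives one disjunct, which already has the required shape.
- Finally, we check that the correct guess is accepted, and that no accepted guess calls a false subformula true.

Our aim is a simpler proof. The construction lists all guesses, so on favourable inputs rewriting produces shorter formulas.

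*Related Work.* Müller and Sickert [7, Theorem 1] use rewriting in the style of [6] for fairness built from $\mathsf F$, $\mathsf G$ and $\mathsf X$.

The guess-and-check idea comes from translations of LTL into deterministic automata. Křetínský and Esparza [5] guess a set of $\mathsf F$- and $\mathsf G$-subformulas for the $(\mathsf F,\mathsf G)$-fragment. On that fragment, our formula is the logical counterpart of their acceptance condition [5, Definition 15], and our induction corresponds to [5, Lemma 11]. For full LTL, they characterize $\mathsf{FG}\varphi$ by guessing $\mathsf G$-subformulas and checking the guess with automata [1, Theorems 26 and 27].

Esparza, Křetínský and Sickert [2] turn the idea into a logical decomposition, using stable suffixes and two dual substitutions. We borrow the passage to a stable suffix from them. The normalization theorems of [8] and [4] build on this work, and [4, Lemma 4.6] is an abstract form of the argument. These results apply to all LTL formulas and need more machinery. They also place safety formulas under $\mathsf{FG}$, where [6] asks for co-safety formulas.

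The shortest route to the main theorem that we could extract from the literature uses a rewrite rule of Esparza, Rubio and Sickert [3, Lemma 4.3]. We compare it with our proof at the end of Section III-B. Our proofs use none of the results above.

*Organization of the paper.* Section II fixes the notation. Section III defines the normal form and proves it correct, and Section IV concludes. The appendix proves two corollaries on size and running time.

## II. Preliminaries

Fix a finite nonempty set $AP$ of atomic propositions. As in [6], formulas are in positive normal form:

$$\varphi ::= \mathbf 1\mid\mathbf 0\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf F\varphi\mid\mathsf G\varphi .$$

Here $a\in AP$, and the constants $\mathbf 1$ and $\mathbf 0$ may be read as $a\vee\neg a$ and $a\wedge\neg a$. The weak until $\alpha\,\mathsf W\,\beta$ abbreviates $\mathsf G\alpha\vee(\alpha\,\mathsf U\,\beta)$, which is exactly its semantics in [6].

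A formula is *propositional* if it has no modality. It is in $\mathsf{LTL(F,G)}$ if its only modalities are $\mathsf F$ and $\mathsf G$. It is in $\mathsf{LTL(U,X)}$, or *co-safe*, if its only modalities are $\mathsf U$ and $\mathsf X$.

A *word* is a sequence $\rho=A_0A_1\ldots\in(2^{AP})^\omega$. Boolean connectives have their usual meaning, and at position $i$ of $\rho$:

- $a$ holds iff $a\in A_i$;
- $\mathsf X\alpha$ holds iff $\alpha$ holds at $i+1$;
- $\alpha\,\mathsf U\,\beta$ holds iff $\beta$ holds at some $j\ge i$ and $\alpha$ holds at $i,\dots,j-1$;
- $\mathsf F\alpha$ holds iff $\alpha$ holds at some $j\ge i$;
- $\mathsf G\alpha$ holds iff $\alpha$ holds at every $j\ge i$.

We write $\rho\models\varphi$ if $\varphi$ holds at position $0$, and $\varphi\equiv\psi$ if the same words satisfy $\varphi$ and $\psi$. Thus $\mathsf{FG}\alpha$ says that $\alpha$ holds at all but finitely many positions, and $\mathsf{GF}\alpha$ says that it holds at infinitely many.

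The clauses show that the operators are *monotone*. On a fixed word, the set of positions where a compound formula holds is determined by the corresponding sets for its operands, and it can only grow when they grow.

**Definition 1** ([9]). A formula is *fair* if the set of words satisfying it is closed under deleting and under adding finite prefixes.

## III. Normalizing Fairness

A fair formula depends only on the tail of a word, and far enough along the word its $\mathsf F$- and $\mathsf G$-subformulas behave like constants. The following definition tries all values of these constants.

**Definition 2.** Given $\varphi$, let $\Theta$ be the set of its subformulas of the form $\mathsf F\alpha$ or $\mathsf G\alpha$, including those that come from $\mathsf W$. For $S\subseteq\Theta$ and a subformula $\psi$ of $\varphi$, obtain $\psi^S$ from $\psi$ by replacing each outermost occurrence of a member of $\Theta$ (possibly $\psi$ itself) with $\mathbf 1$ if it belongs to $S$, and with $\mathbf 0$ otherwise. Put

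$$D_S:=\mathsf{FG}\Big(\varphi^S\wedge\bigwedge_{\mathsf G\alpha\in S}\alpha^S\Big)\wedge\bigwedge_{\mathsf F\alpha\in S}\mathsf{GF}\big(\alpha^S\big),\qquad \mathit{fnf}(\varphi):=\bigvee_{S\subseteq\Theta}D_S .$$

### A. Fairness in LTL(F, G)

**Theorem 1** ([6, Theorem 1]). *Every fair $\varphi\in\mathsf{LTL(F,G)}$ is equivalent to $\mathit{fnf}(\varphi)$, which has the form*

$$\bigvee_{i=1}^m\Big(\mathsf{FG}\,l_i\wedge\bigwedge_{j=1}^{n_i}\mathsf{GF}\,l_{ij}\Big)$$

*with all $l_i$ and $l_{ij}$ propositional.*

**Example 1.** Let $\varphi=\mathsf{FG}\gamma$ with $\gamma=a\vee(\mathsf Fb\wedge\mathsf Gc)$. Then $D_S$ is unsatisfiable unless $S$ contains $\varphi$ and $\mathsf G\gamma$. Four guesses remain:

| Other members of $S$ | $D_S$, simplified |
|---|---|
| none | $\mathsf{FG}a$ |
| $\mathsf Fb$ | $\mathsf{FG}a\wedge\mathsf{GF}b$ |
| $\mathsf Gc$ | $\mathsf{FG}(a\wedge c)$ |
| $\mathsf Fb,\ \mathsf Gc$ | $\mathsf{FG}c\wedge\mathsf{GF}b$ |

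Their disjunction is equivalent to $\mathsf{FG}a\vee(\mathsf{FG}c\wedge\mathsf{GF}b)$, the formula computed in [6].

The shape claimed in Theorem 1 is immediate, since the substitution removes every modality of $\varphi$. The equivalence is a special case of the next theorem.

### B. Fairness in LTL

**Theorem 2** ([6, Theorem 4]). *Every fair LTL formula $\varphi$ is equivalent to $\mathit{fnf}(\varphi)$, which has the form*

$$\bigvee_{i=1}^m\Big(\varphi_{i0}\wedge\mathsf{FG}\varphi_{i1}\wedge\bigwedge_{j=2}^{n_i}\mathsf{GF}\varphi_{ij}\Big)$$

*with $\varphi_{i0}\in\mathsf{LTL(F,G)}$ and $\varphi_{ij}\in\mathsf{LTL(U,X)}$ for $j\ge1$. Moreover, every $\varphi_{i0}$ can be taken to be $\mathbf 1$.*

**Example 2.** Let $\varphi=\mathsf{GF}\gamma$ with $\gamma=a\wedge\mathsf X(b\,\mathsf W\,c)$, so that $\Theta=\{\varphi,\mathsf F\gamma,\mathsf Gb\}$. Only guesses containing $\varphi$ and $\mathsf F\gamma$ contribute. Omitting or including $\mathsf Gb$ gives the two disjuncts of

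$$\varphi\equiv\mathsf{GF}\big(a\wedge\mathsf X(b\,\mathsf U\,c)\big)\vee(\mathsf{FG}b\wedge\mathsf{GF}a).$$

*Proof of Theorem 2.* No $\psi^S$ contains $\mathsf F$ or $\mathsf G$, so $\mathit{fnf}(\varphi)$ has the stated form.

Fix a word $\rho$. Deleting a finite prefix changes the truth value neither of $\varphi$, which is fair, nor of any $D_S$. Along $\rho$, a formula $\mathsf G\alpha$ can only change from false to true, and a formula $\mathsf F\alpha$ only from true to false. As $\Theta$ is finite, we may delete a prefix and assume that

$$\text{each member of }\Theta\text{ holds at all positions of }\rho\text{ or at none.}\tag{$*$}$$

($\Rightarrow$) Suppose $\rho\models\varphi$, and let $S$ consist of the members of $\Theta$ that hold everywhere. By $(*)$, the substitution replaces subformulas by their actual truth values, so each $\psi^S$ holds at the same positions as $\psi$. Now $\varphi$ holds everywhere by fairness, $\alpha$ holds everywhere if $\mathsf G\alpha\in S$, and $\alpha$ holds infinitely often if $\mathsf F\alpha\in S$. Hence $\rho\models D_S$.

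($\Leftarrow$) Suppose $\rho\models D_S$ for some $S$. We show by induction on the subformula $\psi$ that *$\psi$ holds at every position where $\psi^S$ holds*.

- If $\psi\notin\Theta$, then either $\psi$ is a constant or literal and $\psi^S=\psi$, or the substitution acts on the operands of $\wedge$, $\vee$, $\mathsf X$ or $\mathsf U$ and monotonicity applies.
- If $\psi\in\Theta\setminus S$, then $\psi^S=\mathbf 0$ holds nowhere.
- If $\psi\in S$ is $\mathsf G\alpha$ (respectively $\mathsf F\alpha$), then $D_S$ says that $\alpha^S$ holds at all but finitely many (respectively infinitely many) positions. By induction, so does $\alpha$. Thus $\psi$ holds somewhere, and by $(*)$ it holds everywhere.

By $D_S$, the formula $\varphi^S$ holds at some position. Therefore $\varphi$ holds there too, and $\rho\models\varphi$ by fairness. $\blacksquare$

*Discussions.* The closest alternative proof starts from the following rule of [3, Lemma 4.3], in which $C[\,]$ is a formula with a positive hole:

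$$\mathsf{GF}\,C[\alpha\,\mathsf W\,\beta]\equiv\mathsf{GF}\,C[\alpha\,\mathsf U\,\beta]\vee\big(\mathsf{FG}\alpha\wedge\mathsf{GF}\,C[\mathbf 1]\big).$$

One writes each $\mathsf G\alpha$ in $\varphi$ as $\alpha\,\mathsf W\,\mathbf 0$ and applies the rule to $\mathsf{GF}\varphi$, innermost occurrences first. This also leads to the normal form of Theorem 2. Written out in full, that proof has four parts:

1. a structural induction showing that contexts are monotone on a fixed word;
2. a case analysis proving the rule;
3. a second induction, on the number of occurrences of $\mathsf W$;
4. a conversion to disjunctive normal form, merging the $\mathsf{FG}$-conjuncts.

Theorem 1 then needs further rules, since this one leaves $\mathsf{GF}(a\wedge\mathsf Fb)$ unchanged.

In our proof, $(*)$ and one induction do the work of parts 1 and 2. Parts 3 and 4 disappear, and Theorem 1 needs no additional argument. The saving over [6] is larger: we need no law relating $\mathsf U$ or $\mathsf X$ to $\mathsf F$ and $\mathsf G$, and no passage from periodic words back to arbitrary ones.

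### C. Formula Length

The closed form also makes the size easy to bound. Let $|\varphi|$ be the number of nodes in the syntax tree of $\varphi$ as written, where a literal or a $\mathsf W$ counts as one node.

**Corollary 1.** *If $\varphi$ is written with $k$ occurrences of $\mathsf F$, $\mathsf G$ and $\mathsf W$ in total, then $\mathit{fnf}(\varphi)$ has at most $2^k$ disjuncts. Each has length $O(|\varphi|^2)$, and length $O(|\varphi|)$ if $\mathsf W$ does not occur.*

A *Kripke structure* $\mathcal K$ is a finite directed graph with an initial state, in which every state has a successor and a label in $2^{AP}$. Its size $|\mathcal K|$ counts states and transitions. We write $\mathcal K\models\varphi$ if the label sequence of every infinite path from the initial state satisfies $\varphi$. Generating the disjuncts one at a time gives the time bound of [6, Theorem 3] without its exponential space term.

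**Corollary 2.** *For fair $\varphi\in\mathsf{LTL(F,G)}$, one can decide $\mathcal K\models\varphi$ in time $O(|\mathcal K|\cdot2^{|\varphi|})$ and space $O(|\mathcal K|+|\varphi|)$, in the unit-cost model with constant-time access to labels.*

## IV. Conclusion

Both fair normal forms of [6] are instances of one explicit formula. Its correctness rests on two facts: $\mathsf F$- and $\mathsf G$-formulas are eventually constant along every word, and the remaining operators are monotone.

## References

Statement numbers refer to the arXiv versions.

[1] J. Esparza and J. Křetínský. From LTL to deterministic automata: A Safraless compositional approach. In *CAV*, 2014. arXiv:1402.3388.

[2] J. Esparza, J. Křetínský, and S. Sickert. One theorem to rule them all: A unified translation of LTL into ω-automata. In *LICS*, 2018. arXiv:1805.00748.

[3] J. Esparza, R. Rubio, and S. Sickert. A simple rewrite system for the normalization of linear temporal logic. arXiv:2304.08872.

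[4] J. Esparza, R. Rubio, and S. Sickert. Efficient normalization of linear temporal logic. *J. ACM*, 2024. arXiv:2310.12613.

[5] J. Křetínský and J. Esparza. Deterministic automata for the (F,G)-fragment of LTL. In *CAV*, 2012. arXiv:1204.5057.

[6] Y. Li, L. Song, Y. Feng, and L. Zhang. Verify LTL with fairness assumptions efficiently. 2016. arXiv:1606.08116.

[7] D. Müller and S. Sickert. LTL to deterministic Emerson-Lei automata. In *GandALF*, volume 256 of *EPTCS*, pages 180–194, 2017. arXiv:1709.02102.

[8] S. Sickert and J. Esparza. An efficient normalisation procedure for linear temporal logic and very weak alternating automata. In *LICS*, 2020. arXiv:2005.00472.

[9] A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Asp. Comput.*, 6(5):495–512, 1994.

## Appendix

### A. Proof of Corollary 1

Every member of $\Theta$ comes from one of the $k$ occurrences, because the copies made by expanding $\mathsf W$ are identical formulas. Hence $|\Theta|\le k$.

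We have $(\alpha\,\mathsf W\,\beta)^S=(\mathsf G\alpha)^S\vee(\alpha^S\,\mathsf U\,\beta^S)$, where $(\mathsf G\alpha)^S$ is a constant. So the substitution at most triples the written length. As $D_S$ is assembled from at most $k+1$ substituted subformulas, its length is $O(|\varphi|^2)$.

If $\mathsf W$ does not occur, cut the syntax tree directly below every $\mathsf F$- and $\mathsf G$-node. The formulas $\varphi^S$ and $\alpha^S$ in $D_S$ arise from distinct pieces by relabelling these nodes with constants. Their total length is therefore at most $|\varphi|$, and $D_S$ has only $O(k+1)$ other nodes. $\blacksquare$

### B. Proof of Corollary 2

Let $n=|\varphi|$. The negation of $\varphi$ is fair, and in positive normal form it is an $\mathsf{LTL(F,G)}$ formula of length $n$. Shorten each block of consecutive modalities to at most two, using $\mathsf{FF}\equiv\mathsf F$, $\mathsf{GG}\equiv\mathsf G$, $\mathsf{FGF}\equiv\mathsf{GF}$ and $\mathsf{GFG}\equiv\mathsf{FG}$. Each maximal block sits directly above its own non-modal node, so at most $2n/3$ modalities remain.

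By Theorem 1 and Corollary 1, the normal form of the result has at most $2^{2n/3}$ disjuncts $\mathsf{FG}\,l\wedge\bigwedge_j\mathsf{GF}\,l_j$, each of length $O(n)$. We have $\mathcal K\models\varphi$ iff no path from the initial state satisfies any of them.

We test each disjunct as in [6]. Consider the subgraph induced by the reachable states of $\mathcal K$ that satisfy $l$. A satisfying path exists iff some strongly connected component of this subgraph contains a transition and, for each $j$, a state satisfying $l_j$. Indeed, the states that a satisfying path visits infinitely often lie in such a component. Conversely, one can walk to such a component and then cycle through all its states forever.

The test takes time $O(n|\mathcal K|)$ and space $O(|\mathcal K|+n)$. Enumerating the sets $S$ with a binary counter reuses this space, and the total time is $O(n\,2^{2n/3}|\mathcal K|)\subseteq O(2^n|\mathcal K|)$. $\blacksquare$
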